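\documentclass[11pt,letterpaper]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\FF}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\mult}[1]{\|#1\|_{\mathrm m}}
\DeclareMathOperator{\Sid}{Sid}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
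\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title[Typical ratios determine the Bohnenblust--Hille exponent]
{Typical ratios determine the Bohnenblust--Hille exponent:\\
$p$-Rider sets are $r$-Sidon for every $r>p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set of characters of a compact abelian group is $p$-Sidon if the supremum
norm controls the coefficient $\ell_p$-norm of every polynomial with spectrum
in the set. It is $p$-Rider if this holds on average over random signs. We
prove that, for $1\le p<2$, every $p$-Rider set is $r$-Sidon for every $r>p$.
For $p>1$ the known range was $p<4/3$ and $r>p/(2-p)$. The endpoint $r=p$ is
not treated. On the polydisc, the theorem says that if the $\ell_p$
Bohnenblust--Hille ratio is uniformly bounded on half of the coefficient sphere
of each finite part of a prescribed support, then the $\ell_r$ ratio is bounded
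in all directions, independently of the degree and of the dimension. We deduce
an arithmetic formula for the Sidon exponent of an arbitrary set, and that a
finite union of $p$-Sidon sets is $r$-Sidon for every $r>p$. The main tool is
an inequality, valid for every trigonometric polynomial, that compares the
supremum norm with its average over random coefficients.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:introduction}

Bohnenblust and Hille \cite{BH} proved that the supremum of an $m$-homogeneous
polynomial on the polydisc controls the $\ell_{2m/(m+1)}$-norm of its
coefficients, whatever the number of variables. When the admissible monomials
are prescribed, a smaller exponent may suffice. For $m$-linear forms with a
prescribed support, Blei \cite{Blei} identified the critical exponent as
$2d/(d+1)$, where $d$ is the combinatorial dimension of the support. Related
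inequalities for restricted sets of coefficients appear in
\cite{AS,Bayart,MNP}. These results rely on the way monomials are built from
coordinates, and they do not determine the exponent of a general support of
unbounded degree.

Pellegrino and Teixeira \cite{PTtypical} recently studied the
Bohnenblust--Hille ratio as a random variable on the coefficient sphere of a
prescribed support. They found that its typical value can tend to zero while
its maximum does not, so that the optimal constant is decided by exceptional
directions. This raises the question of how much exceptional directions can
change. Can they force a larger \emph{exponent} than the typical ones require?

In harmonic analysis this question has a long history. For the exponent $1$,
Rider \cite{Rider} showed that the random inequality implies the deterministic
one. His theorem contains Drury's union theorem for Sidon sets \cite{Drury},
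and it underlies Pisier's arithmetic characterization of them \cite{Pisier}.
For $1<p<2$, the sets satisfying the random inequality are called $p$-Rider
sets, and Rodr\'iguez-Piazza \cite{RP} characterized them arithmetically.
Whether they are $p$-Sidon is recorded as an open problem in \cite{LQR,LLQR}.
To our knowledge, the best general result is that of Lef\`evre and
Rodr\'iguez-Piazza \cite{LR}: if $p<4/3$, then $p$-Rider sets are $r$-Sidon for
$r>p/(2-p)$. For $p\ge4/3$ this gives no exponent below $2$.

We show that the typical and the extremal exponents always agree
(Theorem~\ref{thm:A}). On the polydisc this gives Bohnenblust--Hille
inequalities whose constants do not involve the degree (Theorem~\ref{thm:B}).
It also gives the theorems of Drury and Pisier for all $p<2$, at the level of
exponents (Theorem~\ref{thm:C}). These results come from an inequality that
holds for every trigonometric polynomial (Theorem~\ref{thm:D}).

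We now give the precise statements. Let $G$ be a compact abelian group with
dual group $\Gamma$, written additively. Let $(g_\gamma)$ be independent
standard complex Gaussian variables. For a trigonometric polynomial $f$ and a
finite set $B\subseteq\Gamma$, put
\[
 \av f:=\E\Bigl\|\sum_\gamma g_\gamma\widehat f(\gamma)\gamma\Bigr\|_\infty,
 \qquad
 \av B:=\E\Bigl\|\sum_{\gamma\in B}g_\gamma\gamma\Bigr\|_\infty .
\]
For $\varnothing\ne\Lambda\subseteq\Gamma$, let $\mathcal P_\Lambda$ be the
space of polynomials with spectrum in $\Lambda$, and define
\[
 \Sid_p(\Lambda):=\sup_{0\ne f\in\mathcal P_\Lambda}
 \frac{\|\widehat f\|_p}{\|f\|_\infty},
 \qquad
 \rho_p(\Lambda):=\sup_{\substack{B\subseteq\Lambda\\0<|B|<\infty}}
 \frac{|B|^{1/p}}{\av B}.
\]
The set $\Lambda$ is \emph{$p$-Sidon} if $\Sid_p(\Lambda)<\infty$. It is
\emph{$p$-Rider} if
$\|\widehat f\|_p\le C\,\E\|\sum\pm\widehat f(\gamma)\gamma\|_\infty$ on
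$\mathcal P_\Lambda$, with independent uniform signs. Every $p$-Rider set has
$\rho_p(\Lambda)<\infty$, and this is the only hypothesis we need. We write
$\widehat f^*(j)$ for the $j$th largest of the numbers $|\widehat f(\gamma)|$.

\begin{mainthm}\label{thm:A}
Let $1\le p<2$ and $d:=p/(2-p)$, and suppose that
$\rho:=\rho_p(\Lambda)<\infty$. For every $\varepsilon>0$,
\begin{equation}\label{eq:A}
 \widehat f^*(j)\le C_{p,\varepsilon}\,\rho^{d+2}\,j^{-1/p+\varepsilon}\,
 \|f\|_\infty
 \qquad(f\in\mathcal P_\Lambda,\ j\ge1).
\end{equation}
Consequently $\Sid_r(\Lambda)\le C_{p,r}\,\rho^{d+2}$ for every $r>p$. In
particular, every $p$-Rider set is $r$-Sidon for every $r>p$.
\end{mainthm}

The constants do not depend on the group. They depend on $r$, and we make no
assertion at $r=p$. In particular, the theorem does not decide whether the
classical Bohnenblust--Hille constants are bounded in the degree.

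For a finite set $B\subseteq\NN_0^n$ and $a\in\CC^B$, write
$P_a(z):=\sum_{\alpha\in B}a_\alpha z^\alpha$, with supremum norm taken on the
unit polydisc. Let $\mu_B$ be normalized surface measure on the Euclidean unit
sphere of $\CC^B$.

\begin{mainthm}[Prescribed supports]\label{thm:B}
Let $1\le p<2$, $d:=p/(2-p)$, $T\ge1$ and
$\varnothing\ne\Lambda\subseteq\NN_0^n$. Assume one of the following.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item For every finite nonempty $B\subseteq\Lambda$,
$\mu_B\{a:\|a\|_p\le T\|P_a\|_\infty\}\ge1/2$.
\item For every nonzero linear subspace $V\subseteq\RR^n$,
$|\Lambda\cap V|\le T^{2d}(\dim V)^d$.
\end{enumerate}
Then, for every $r>p$ and every polynomial $P_a$ supported on $\Lambda$,
\[
 \|a\|_r\le C_{p,r}\,T^{d+2}\,\|P_a\|_\infty .
\]
The constant $C_{p,r}$ depends neither on $n$ nor on the degree.
\end{mainthm}

A set $B\subseteq\Gamma$ is \emph{quasi-independent} if a relation
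$\sum_{\gamma\in B}\theta_\gamma\gamma=0$ with $\theta_\gamma\in\{-1,0,1\}$
forces all $\theta_\gamma$ to vanish. Let $\qi(A)$ be the largest size of a
quasi-independent subset of $A$. Define
\begin{align*}
 \mathfrak p(\Lambda)&:=\inf\{p\in[1,2]:\Lambda\text{ is $p$-Sidon}\},\\
 \mathfrak d(\Lambda)&:=\inf\{d\ge1:\text{for some }K,\
 |A|\le K\qi(A)^d\text{ for all finite }A\subseteq\Lambda\setminus\{0\}\},
\end{align*}
where $\inf\varnothing=\infty$.

\begin{mainthm}[The Sidon exponent]\label{thm:C}
For every nonempty $\Lambda\subseteq\Gamma$,
\[
 \mathfrak p(\Lambda)=\frac{2\,\mathfrak d(\Lambda)}{\mathfrak d(\Lambda)+1},
\]
where the right side is read as $2$ if $\mathfrak d(\Lambda)=\infty$. Moreover,
$\mathfrak p(\Lambda_1\cup\Lambda_2)
=\max\{\mathfrak p(\Lambda_1),\mathfrak p(\Lambda_2)\}$. Thus a finite union
of $p$-Sidon sets is $r$-Sidon for every $r>p$.
\end{mainthm}

This is Blei's formula, with no product structure assumed. For example, the
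Furstenberg set $\{2^a3^b:a,b\ge0\}\subseteq\ZZ$ has Sidon exponent exactly
$4/3$ (Corollary~\ref{cor:furstenberg}).

For a finite nonempty set $A\subseteq\Gamma$ and $q\ge2$, let
\[
 \kappa_q(A):=\sup_{0\ne f\in\mathcal P_A}\frac{\|f\|_q}{\|f\|_2}
\]
be its $\Lambda(q)$ constant in the sense of Rudin.

\begin{mainthm}[Comparison with the average]\label{thm:D}
There is an absolute constant $C$ such that, whenever $2\le q<\infty$,
$N\ge3$, $0<|A|\le N$ and $f\in\mathcal P_A$,
\begin{equation}\label{eq:D}
 \av f\le C\,(\log N)^{5/2}\sqrt q\;\kappa_q(A)\,
 \|\widehat f\|_1^{1/q}\,\|f\|_\infty^{1-1/q}.
\end{equation}
\end{mainthm}

The left side depends only on the moduli of the coefficients. Taking $q$ of
order $\log N$, we see that no choice of phases brings the supremum norm below
its average by more than a factor $C(\log N)^3\kappa_q(A)$. At the other end,
the case $q=2$ leads to the exponent $p/(2-p)$ of \cite{LR}. For every fixed
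$q$, the inequality is sharp up to its logarithmic factor
(Remark~\ref{rem:sharp}).

\subsection*{Proof architecture}
Theorem~\ref{thm:D} is proved first. We run a random walk on $\Gamma$ with step
distribution proportional to $|\widehat f|^2$, and attach to each position the
square root of the conditional law of the first step. At a suitable time, this
Hilbert-valued map changes very little in one step. We use it as a system of
coordinates on $\Gamma$ and apply a Bernstein-type inequality, in a direction
chosen from the coefficients of a random translate of $f$. The constant
$\kappa_q(A)$ controls the error. A second entropy argument
(Proposition~\ref{prop:moments}) shows that
$\kappa_q(A)\le C|A|^\varepsilon$ on finite subsets of a Rider set.
Theorem~\ref{thm:A} then follows by localization, and Theorems~\ref{thm:B}
and~\ref{thm:C} are deduced from it.

Several ingredients have known sources. The estimates of
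Section~\ref{sec:correlation} and Lemma~\ref{lem:arithmetic} are variants of
results of Marcus and Pisier \cite{MP} and of Rodr\'iguez-Piazza \cite{RP}.
Entropy increments are used to control the regularity of random walks in
\cite{BDKY,EK}. Entropic inverse theorems in finite vector spaces, close in
spirit to Proposition~\ref{prop:moments}, are due to Cohen and Zakharov
\cite{CZ} and to Leng and Mili\'cevi\'c \cite{LM}. The latter also work with
exchangeable variables obtained from additive relations. We use neither of
these two theorems, and we prove all the variants that we need.

\section{Notation and preliminaries}\label{sec:notation}

Integrals over $G$ are taken with respect to Haar probability measure. The
letters $C,c$ denote positive absolute constants, and subscripts record any
dependence on parameters. Logarithms are natural. Whenever $p\in[1,2)$ is
given, we put $d:=p/(2-p)\ge1$, so that
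\begin{equation}\label{eq:pd}
 \frac1p=\frac12+\frac1{2d}.
\end{equation}

If $f$ has at most $N$ nonzero coefficients, then
\begin{equation}\label{eq:trivial}
 \|f\|_2\le\|f\|_\infty\le\|\widehat f\|_1\le\sqrt N\,\|f\|_2,
 \qquad \av f\le\|\widehat f\|_1 .
\end{equation}
The quantity $\av f$ is a norm. By rotation invariance and convexity, it is a
nondecreasing function of each $|\widehat f(\gamma)|$. Conditioning on the
signs of the variables $\Re g_\gamma$ gives
\begin{equation}\label{eq:signs}
 \E\Bigl\|\sum_\gamma\pm\widehat f(\gamma)\gamma\Bigr\|_\infty\le2\av f .
\end{equation}
Hence $p$-Rider sets have $\rho_p<\infty$. Since $1/2\le\E|g_\gamma|\le1$,
singletons and Jensen's inequality give
\begin{equation}\label{eq:rho-sid}
 1\le\rho_p(\Lambda)\le2\Sid_p(\Lambda).
\end{equation}

All variables to which we apply Shannon entropy $H$ take finitely many values.
We use the chain rule, the fact that conditioning does not increase entropy,
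and the following bound for the relative entropy of two probability vectors:
\begin{equation}\label{eq:hellinger}
 D(\nu\|\nu'):=\sum\nu\log\frac\nu{\nu'}
 \ge-2\log\sum\sqrt{\nu\nu'}\ge\|\sqrt\nu-\sqrt{\nu'}\|_2^2 .
\end{equation}
Finally, for a finite set $B\subseteq\Gamma$, put
$\Span B:=\{\sum_{\gamma\in B}\theta_\gamma\gamma:\theta_\gamma\in\{-1,0,1\}\}$.

\section{Auxiliary estimates}\label{sec:auxiliary}

\subsection{Correlation functions}\label{sec:correlation}

For finitely supported $\phi,\psi:\Gamma\to\CC$, define
\[
 c_{\phi,\psi}(\gamma):=\sum_{u\in\Gamma}\phi(u)\psi(u+\gamma).
\]
We call $c_{\phi,\psi}$ a \emph{correlation function of size $M$} if
$\|\phi\|_2,\|\psi\|_2\le1$ and both supports have at most $M$ points. In that
case $|c_{\phi,\psi}|\le1$, and
$\gamma\mapsto c_{\phi,\psi}(-\gamma)=c_{\psi,\phi}(\gamma)$ is also a
correlation function of size $M$.

\begin{lemma}\label{lem:correlation}
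Let $c$ be a correlation function of size $M$, let $f$ be a polynomial, and put
$f^c:=\sum_\gamma\widehat f(\gamma)c(\gamma)\gamma$. Then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $\|f^c\|_\infty\le M^{1/q}\|f\|_q$ for $2\le q\le\infty$;
\item $\|c\|_{\ell_2(A)}\le M^{1/q}\kappa_q(A)$ for finite $A$ and $q\ge2$;
\item $\av{f^c}\le C\sqrt{\log(eM)}\,\|f\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q(y):=\bigl(\sum_u\phi(u)u(y)\bigr)\bigl(\sum_v\psi(v)\overline{v(y)}\bigr)$.
Orthogonality gives $\int\gamma Q=c(\gamma)$, so
$f^c(x)=\int f(x+y)Q(y)\,dy$. By Cauchy--Schwarz, $\|Q\|_1\le1$ and
$\|Q\|_\infty\le M$. Hence $\|Q\|_{q/(q-1)}\le M^{1/q}$, and (a) follows from
H\"older's inequality. For (b), apply (a) to $f\in\mathcal P_A$, evaluate at
$0$, and take the supremum over $\|f\|_2=1$.

For (c), apply (a) to $\sum g_\gamma\widehat f(\gamma)\gamma$. At each point
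this polynomial is a complex Gaussian variable of variance $\|f\|_2^2$, so its
$L^q$-norm has expectation at most $\sqrt q\,\|f\|_2$. Take $q=2+\log M$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $\rho:=\rho_p(\Lambda)<\infty$ and let $c$ be a correlation function of
size $M$. For every $\beta>0$,
\begin{equation}\label{eq:level}
 |\{\gamma\in\Lambda:|c(\gamma)|\ge\beta\}|
 \le\bigl(C\rho^2\beta^{-2}\log(eM)\bigr)^d .
\end{equation}
If $A\subseteq\Lambda\cup(-\Lambda)$, $|A|\le N$ and $N\ge3$, then
\begin{equation}\label{eq:strong}
 \|c\|_{\ell_{2d}(A)}^2\le C\rho^2\log(eM)\log N .
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be the set in \eqref{eq:level}, which is finite. Monotonicity and
Lemma~\ref{lem:correlation}(c) give
\[
 \beta|B|^{1/p}\le\rho\beta\av B\le C\rho\sqrt{|B|\log(eM)}.
\]
By \eqref{eq:pd}, this is \eqref{eq:level}. The same bound holds for
$-\Lambda$. Therefore the $j$th largest value of $|c|^{2d}$ on $A$ is at most
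$2(C\rho^2\log(eM))^d/j$. Summing over $j\le N$ proves \eqref{eq:strong}.
\end{proof}

\begin{lemma}\label{lem:localization}
Let $B\subseteq\Gamma$ have $j\ge1$ elements.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item There is a correlation function that is supported on $\Span B$ and is at
least $1/2$ on $B$.
\item If $\rho:=\rho_p(\Lambda)<\infty$, then
$|\Lambda\cap\Span B|\le(C\rho^2j\log(2j))^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_n$ be the law of $\sum_{\gamma\in B}\xi_\gamma\gamma$, where $\xi$ is
uniform on $\{1,\ldots,n\}^B$. Then $c_n:=c_{\sqrt{\pi_n},\sqrt{\pi_n}}$ is a
correlation function of size $n^j$. For $\theta\in\ZZ^B$, the laws of $\xi$ and
$\xi+\theta$ are at total variation distance at most $\|\theta\|_1/n$. So, for
$\eta=\sum\theta_\gamma\gamma$,
\[
 c_n(\eta)\ge\sum_u\min\{\pi_n(u),\pi_n(u+\eta)\}\ge1-\|\theta\|_1/n .
\]
The function $c_2$ proves (a). Since $c_{2j}\ge1/2$ on $\Span B$, part (b)
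follows from \eqref{eq:level}.
\end{proof}

\subsection{Multipliers}

Let $\Sigma,\Sigma'$ be finite sets. For a kernel
$\omega:\Sigma\times\Sigma'\to\CC$, let $\mult\omega$ be the infimum of
$\sum_i|\lambda_i|$ over all representations
\[
 \omega(u,v)=\sum_i\lambda_i\,\xi_i(u)\zeta_i(v),
 \qquad|\xi_i|\le1,\quad|\zeta_i|\le1 .
\]
This is a norm, and it is submultiplicative for the pointwise product. For
$\tau>0$, let $h_\tau:\RR\to\RR$ be the $4\tau$-periodic function with
$h_\tau(t)=t$ on $[-\tau,\tau]$ and $h_\tau(t)=2\tau-t$ on $[\tau,3\tau]$.

\begin{lemma}\label{lem:multiplier}
Let $\omega(u,v)=F(\beta(v)-\alpha(u))$, where $\alpha$ and $\beta$ are
arbitrary maps into the domain of $F$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $F(y)=e^{-s\|y\|_2^2}$ on a real Euclidean space, with $s>0$, then
$\mult\omega\le1$.
\item If $F=\mathbf1_I*\mathbf1_{[0,1]}$ for a bounded interval
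$I\subseteq\RR$, then $\mult\omega\le\sqrt{|I|}$.
\item If $F=h_\tau$, then $\mult\omega\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $F(y)=\int e^{i\langle\xi,y\rangle}\,d\mu(\xi)$, then $\mult\omega$ is at
most the total variation of $\mu$. In (a), $\mu$ is a Gaussian probability
measure. In (b), use Cauchy--Schwarz and Plancherel. In (c), use the expansion
\[
 h_\tau(t+\tau)=\frac{8\tau}{\pi^2}\sum_{j\ge1,\ j\text{ odd}}
 \frac1{j^2}\cos\frac{\pi jt}{2\tau},
\]
whose coefficients add up to $\tau$.
\end{proof}

Part (c) is the classical device behind Bernstein's inequality.

\subsection{Entropy estimates}

Let $\nu$ be a strictly positive probability vector on a finite set
$B\subseteq\Gamma$. Let $X_1,X_2,\ldots$ be independent with law $\nu$, put
$S_j:=X_1+\cdots+X_j$, and let $\pi_j$ be the law of $S_j$, with $S_0=0$. For
$j\ge1$ and $\pi_j(s)>0$, define a unit vector $\Phi_j(s)\in\RR^B$ by
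\begin{equation}\label{eq:Phi}
 \Phi_j(s)(\eta):=\sqrt{\Prob\{X_1=\eta\mid S_j=s\}}
 =\sqrt{\frac{\nu(\eta)\,\pi_{j-1}(s-\eta)}{\pi_j(s)}}
 \qquad(\eta\in B).
\end{equation}

\begin{lemma}\label{lem:slow}
For every $n\in\NN$ there is $k\in\{1,\ldots,n\}$ such that
\[
 \E\|\Phi_{k+1}(S_{k+1})-\Phi_k(S_k)\|_2^2\le\frac{\log|B|}n .
\]
\end{lemma}

\begin{proof}
Since $X_{j+1}$ is independent of $(X_1,S_j)$, the law of $X_1$ given
$(S_j,S_{j+1})$ is $\Phi_j(S_j)^2$. Therefore
\begin{align*}
 H(X_1\mid S_{j+1})-H(X_1\mid S_j)
 &=H(X_1\mid S_{j+1})-H(X_1\mid S_j,S_{j+1})\\
 &=\E\,D\bigl(\Phi_j(S_j)^2\,\big\|\,\Phi_{j+1}(S_{j+1})^2\bigr).
\end{align*}
The left sides, summed over $1\le j\le n$, give at most $\log|B|$. Now apply
\eqref{eq:hellinger}.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $U$ and $X$ be $\Gamma$-valued random variables, not necessarily
independent, with $X$ taking values in a finite set $A$. Put $W:=U+X$ and
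$c:=c_{\sqrt{\pi_U},\sqrt{\pi_W}}$, where $\pi_Y$ denotes the law of $Y$. For
$2\le s<\infty$,
\[
 H(X\mid U)+H(X\mid W)\le\Bigl(2-\frac2s\Bigr)H(X)+2\log\|c\|_{\ell_s(A)} .
\]
\end{lemma}

\begin{proof}
By H\"older's inequality,
\[
 \|c\|_{\ell_s(A)}\ge\sum_{\gamma\in A}\pi_X(\gamma)^{1-1/s}c(\gamma)
 \ge\E\,\frac{\pi_X(X)^{1-1/s}\sqrt{\pi_U(U)\pi_W(W)}}{\pi_{(U,X)}(U,X)} .
\]
By Jensen's inequality, the logarithm of the right side is at least
\[
 H(U,X)-\tfrac12H(U)-\tfrac12H(W)-(1-1/s)H(X).
\]
Since $H(U,X)=H(W,X)$, this is the assertion.
\end{proof}

\section{Proof of Theorem D}\label{sec:proof-D}

Fix $0\ne f=\sum_{\gamma\in A}a_\gamma\gamma$ as in the theorem. Write
\[
 \ell:=\log N\ge1,\qquad\kappa:=\kappa_q(A),\qquad
 \Theta:=\sqrt q\,\kappa\,\|a\|_1^{1/q}\|f\|_\infty^{1-1/q},
\]
and $f_B:=\sum_{\gamma\in B}a_\gamma\gamma$. By \eqref{eq:trivial},
$\Theta\ge\|f\|_\infty\ge\|f\|_2$. The next proposition finds, inside any part
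of the spectrum, a fixed proportion of the $\ell_2$-mass on which the required
bound holds.

\begin{proposition}\label{prop:step}
Let $B$ be a nonempty subset of $\{\gamma:a_\gamma\ne0\}$. There is
$B'\subseteq B$ with
\[
 \|f_{B'}\|_2^2\ge\frac1{50}\|f_B\|_2^2,
 \qquad\av{f_{B'}}\le C\ell^{3/2}\Theta .
\]
\end{proposition}

\begin{proof}
Put $\sigma:=\|f_B\|_2$ and $\nu(\gamma):=|a_\gamma|^2/\sigma^2$ for
$\gamma\in B$. Let
\[
 n:=\lfloor(75\ell\Theta/\sigma)^2\rfloor+1,\qquad\delta:=\sqrt{\ell/n}.
\]
Since $\sigma\le\Theta$, we have
\begin{equation}\label{eq:n}
 75\ell\Theta<\sigma\sqrt n\le76\ell\Theta .
\end{equation}
Consider the random walk with step distribution $\nu$, and choose $k\le n$ by
Lemma~\ref{lem:slow}. Put $U:=S_k$, $X:=X_{k+1}$ and $W:=S_{k+1}$. Let $\Sigma$
and $\Sigma'$ be the supports of $\pi_k$ and $\pi_{k+1}$. On
$\Sigma\times\Sigma'$ define
\[
 \Delta(u,v):=\Phi_{k+1}(v)-\Phi_k(u)\in\RR^B,
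 \qquad t(u,v):=\log\pi_k(u)-\log\pi_{k+1}(v).
\]
Thus $\E\|\Delta(U,W)\|_2^2\le\delta^2$. We claim that
\begin{equation}\label{eq:claim}
 \Prob\{t(U,W)\le5\}\ge\frac12 .
\end{equation}

\smallskip
\noindent\textbf{Step 1: the claim implies the proposition.}
The function $c:=c_{\sqrt{\pi_k},\sqrt{\pi_{k+1}}}$ is a correlation function of
size $N^{n+1}$. By \eqref{eq:claim},
\[
 \sum_{\gamma\in B}\nu(\gamma)c(\gamma)=\E\,e^{-t(U,W)/2}
 \ge\tfrac12e^{-5/2}\ge\frac2{50}.
\]
Since $c\le1$, the set $B':=\{\gamma\in B:c(\gamma)\ge1/50\}$ has
$\nu(B')\ge1/50$. Monotonicity, Lemma~\ref{lem:correlation}(c) and \eqref{eq:n}
give
\[
 \av{f_{B'}}\le50\av{(f_B)^c}\le C\sigma\sqrt{n\ell}\le C\ell^{3/2}\Theta .
\]
For the rest of the proof, suppose that \eqref{eq:claim} fails.

\smallskip
\noindent\textbf{Step 2: a weight.}
Let $\chi:=\mathbf1_{[4,5+\ell]}*\mathbf1_{[0,1]}$. Then $0\le\chi\le1$,
$\chi=1$ on $[5,5+\ell]$, and $\chi=0$ on $(-\infty,4]$. Define
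\[
 w(u,v):=\chi(t(u,v))\exp\Bigl(-\frac{\|\Delta(u,v)\|_2^2}{100\,\delta^2}\Bigr).
\]
By Lemma~\ref{lem:multiplier}(a) and (b),
\begin{equation}\label{eq:w-norm}
 \mult w\le\sqrt{\ell+1}.
\end{equation}
The function $s^qe^{-s^2/(100\delta^2)}$ has maximum $(50q\delta^2/e)^{q/2}$ on
$[0,\infty)$. Hence, on all of $\Sigma\times\Sigma'$,
\begin{equation}\label{eq:w-decay}
 w(u,v)\,\|\Delta(u,v)\|_2^q\le(5\delta\sqrt q)^q .
\end{equation}
Since $\pi_{k+1}(W)\ge\pi_k(U)\nu(X)$, we have
\[
 \Prob\{t(U,W)>5+\ell\}\le\Prob\{\nu(X)<e^{-5}/N\}\le e^{-5}.
\]
Also $w\ge\mathbf1_{\{5<t\le5+\ell\}}-\|\Delta\|_2^2/(100\delta^2)$. The failure
of \eqref{eq:claim} therefore gives
\begin{equation}\label{eq:w-mean}
 \E\,w(U,W)\ge\frac12-e^{-5}-\frac1{100}\ge0.48 .
\end{equation}

\smallskip
\noindent\textbf{Step 3: a test functional.}
For $x\in G$ and a kernel $\omega$ on $\Sigma\times\Sigma'$, put
\[
 L_x(\omega):=\sum_{\gamma\in A}a_\gamma\gamma(x)
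 \sum_{u}\sqrt{\pi_k(u)\pi_{k+1}(u+\gamma)}\;\omega(u,u+\gamma),
\]
where $u$ runs over $\Sigma\cap(\Sigma'-\gamma)$. If
$\omega(u,v)=\xi(u)\zeta(v)$ with $|\xi|,|\zeta|\le1$, the inner sum is a
correlation function of $\gamma$. Lemma~\ref{lem:correlation}(a), applied with
exponent $\infty$, then gives $|L_x(\omega)|\le\|f\|_\infty$. By linearity, for
every kernel,
\begin{equation}\label{eq:L}
 |L_x(\omega)|\le\mult\omega\,\|f\|_\infty .
\end{equation}
We apply $L_x$ to a kernel that itself depends on $x$. Define
\[
 Z_x(u,v):=\sum_{\eta\in B}\frac{|a_\eta|}{a_\eta}\,\overline{\eta(x)}\;
 \Delta(u,v)(\eta),
 \qquad
 \mathcal I:=\int_GL_x(wZ_x)\,dx .
\]

\smallskip
\noindent\textbf{Step 4: a lower bound for $\mathcal I$.}
By orthogonality of characters, the terms with $\gamma\notin B$ disappear. For
$\gamma\in B$ and $u\in\Sigma$ we have $u+\gamma\in\Sigma'$. Writing
$v=u+\gamma$,
\[
 \mathcal I=\sigma\sum_{\gamma\in B}\sum_{u\in\Sigma}
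 \sqrt{\nu(\gamma)}\,\pi_k(u)\,e^{-t(u,v)/2}\,w(u,v)
 \bigl(\Phi_{k+1}(v)(\gamma)-\Phi_k(u)(\gamma)\bigr).
\]
By \eqref{eq:Phi}, $\Phi_{k+1}(v)(\gamma)=\sqrt{\nu(\gamma)}\,e^{t(u,v)/2}$. So
the terms containing $\Phi_{k+1}$ add up to exactly $\sigma\,\E\,w(U,W)$. For
the other terms, use $e^{-t/2}w\le e^{-2}$ and the fact that $\sqrt\nu$ and
$\Phi_k(u)$ are unit vectors. Their sum is at most
\[
 \sigma e^{-2}\sum_{u\in\Sigma}\pi_k(u)\,\langle\sqrt\nu,\Phi_k(u)\rangle
 \le\sigma e^{-2}.
\]
With \eqref{eq:w-mean}, this gives
\begin{equation}\label{eq:I-lower}
 \mathcal I\ge(0.48-e^{-2})\,\sigma\ge\sigma/3 .
\end{equation}

\smallskip
\noindent\textbf{Step 5: an upper bound for $\mathcal I$.}
Put
\[
 \tau:=5\delta\sqrt q\,\kappa\,\bigl(\|a\|_1/\|f\|_\infty\bigr)^{1/q},
 \qquad h(z):=h_\tau(\Re z)+ih_\tau(\Im z)\quad(z\in\CC).
\]
For fixed $x$, both $\Re Z_x(u,v)$ and $\Im Z_x(u,v)$ are of the form
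$\beta(v)-\alpha(u)$ with real $\alpha,\beta$. Lemma~\ref{lem:multiplier}(c)
gives $\mult{h(Z_x)}\le2\tau$. By \eqref{eq:w-norm} and \eqref{eq:L},
\begin{equation}\label{eq:main-part}
 |L_x(w\,h(Z_x))|\le2\sqrt{\ell+1}\;\tau\|f\|_\infty\qquad(x\in G).
\end{equation}

We have $h(z)=z$ for $|z|\le\tau$, and $|h(z)|\le|z|$ for all $z$. Hence
$|z-h(z)|\le2\tau^{1-q}|z|^q$. For fixed $(u,v)$, the function
$x\mapsto\overline{Z_x(u,v)}$ belongs to $\mathcal P_A$ and has $L^2$-norm
$\|\Delta(u,v)\|_2$. The definition of $\kappa$ and \eqref{eq:w-decay} give
\[
 w(u,v)\int_G|Z_x(u,v)-h(Z_x(u,v))|\,dx\le2\tau^{1-q}(5\delta\sqrt q\,\kappa)^q .
\]
Since $\sum_u\sqrt{\pi_k(u)\pi_{k+1}(u+\gamma)}\le1$ for each $\gamma$, it
follows that
\begin{equation}\label{eq:error-part}
 \int_G\bigl|L_x\bigl(w\,(Z_x-h(Z_x))\bigr)\bigr|\,dx
 \le2\|a\|_1\tau^{1-q}(5\delta\sqrt q\,\kappa)^q=2\tau\|f\|_\infty .
\end{equation}
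Now $\tau\|f\|_\infty=5\delta\Theta$ and $2\sqrt{\ell+1}+2\le5\sqrt\ell$.
Adding \eqref{eq:main-part} and \eqref{eq:error-part}, and then using
\eqref{eq:n}, we obtain
\[
 |\mathcal I|\le25\sqrt\ell\,\delta\Theta=\frac{25\ell\Theta}{\sqrt n}<\frac\sigma3 .
\]
This contradicts \eqref{eq:I-lower}, and so \eqref{eq:claim} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Apply Proposition~\ref{prop:step} to the spectrum of $f$, remove $B'$, and
repeat with the remaining set. Stop when it is empty or after
$\lceil50\ell\rceil$ steps. The remaining set $B$ satisfies
$\|f_B\|_2^2\le\|f\|_2^2/N$, so $\av{f_B}\le\|f\|_2\le\Theta$ by
\eqref{eq:trivial}. The triangle inequality gives
$\av f\le C\ell^{5/2}\Theta$.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $n=2^s\ge2$ and $G=\FF_2^s\times\{-1,1\}^{\FF_2^s}$, and consider the
address function $f(x,y)=y_x$. Its spectrum $A$ consists of the $n^2$
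characters $y_b(-1)^{\xi\cdot x}$, and all its coefficients have modulus $1/n$.
Thus $\|f\|_\infty=1$ and $\|\widehat f\|_1=n$. Fixing $x=0$ and optimizing in
$y$ shows that $\av f\ge c\sqrt n$. Khintchine's inequality in $y$, together
with the bound $\|\cdot\|_q\le n^{1/2-1/q}\|\cdot\|_2$ on $\FF_2^s$, gives
$\kappa_q(A)\le\sqrt q\,n^{1/2-1/q}$. So, with $N=n^2$, the right side of
\eqref{eq:D} is at most $Cq(\log N)^{5/2}\av f$.
\end{remark}

\section{Proof of Theorem A}\label{sec:proof-A}

Throughout this section $1\le p<2$ and $\rho:=\rho_p(\Lambda)<\infty$. To use
Theorem~\ref{thm:D}, we need to bound the $\Lambda(q)$ constants of the finite
parts of $\Lambda$.

\subsection{Moments on Rider sets}

\begin{proposition}\label{prop:moments}
For every $q\in[2,\infty)$, every $\varepsilon>0$ and every finite nonempty
$A\subseteq\Lambda$,
\[
 \kappa_q(A)\le C_{p,q,\varepsilon}\,\rho^d\,|A|^\varepsilon .
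\]
\end{proposition}

\begin{proof}
Replace $A$ by $A\cup(-A)$, which is symmetric and is contained in
$\Lambda\cup(-\Lambda)$. Put $N:=\max\{3,|A|\}$ and $\ell:=\log N$. Define
$\lambda_k:=2\log\kappa_k(A)$, so that $0\le\lambda_k\le\ell$ by
\eqref{eq:trivial}. We shall compare $\lambda_k$ with $\lambda_{k'}$ for a
larger index $k'$.

\smallskip
\noindent\textbf{Step 1: a random relation.}
Let $k$ be even. Since $A$ is symmetric and
$\|F\|_k^2\le\|\Re F\|_k^2+\|\Im F\|_k^2$, there is a real-valued
$F\in\mathcal P_A$ with $\|F\|_2=1$ and $\|F\|_k=\kappa_k(A)$. Put
$m:=|\widehat F|$. Then
\[
 \kappa_k(A)^k=\int_GF^k\le\mathcal Z
 :=\sum_{\gamma_1+\cdots+\gamma_k=0}m(\gamma_1)\cdots m(\gamma_k).
\]
Let $(X_1,\ldots,X_k)\in A^k$ be a random solution of
$\gamma_1+\cdots+\gamma_k=0$, chosen with probability
$m(\gamma_1)\cdots m(\gamma_k)/\mathcal Z$. This vector is exchangeable. Since
$m^2$ is a probability vector, $\E\log m(X_1)^2\le-H(X_1)$. Therefore
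\[
 \log\mathcal Z=H(X_1,\ldots,X_k)+k\,\E\log m(X_1)
 \le H(X_1,\ldots,X_k)-\frac k2H(X_1).
\]

Put $S_j:=X_1+\cdots+X_j$, with $S_0=S_k=0$, and let $b_j:=H(X_1\mid S_j)$ for
$1\le j\le k$. Given $S_j$, the vectors $(X_1,\ldots,X_j)$ and
$(X_{j+1},\ldots,X_k)$ are independent, because the weights are products. Hence
\begin{equation}\label{eq:markov}
 b_j=H(X_1\mid S_j,S_l)\le b_l\quad(j\le l\le k),\qquad b_k=H(X_1)\le\ell .
\end{equation}
Since $S_j=-(X_{j+1}+\cdots+X_k)$, the chain rule and exchangeability give
\[
 H(X_1,\ldots,X_k)=\sum_{j=1}^kH(X_j\mid X_{j+1},\ldots,X_k)
 \le\sum_{j=1}^kH(X_j\mid S_j)=\sum_{j=1}^kb_j .
\]
Combining these estimates,
\begin{equation}\label{eq:average}
 \lambda_k\le\frac2k\sum_{j=1}^kb_j-b_k
 =\frac1k\sum_{j=1}^k\bigl(b_j+b_{k+1-j}-b_k\bigr).
\end{equation}

\smallskip
\noindent\textbf{Step 2: a bound for every term.}
Apply Lemma~\ref{lem:entropy} with $U=S_{j-1}$, $X=X_j$ and $s=2$. Here
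$H(X\mid W)=b_j$, $H(X)=b_k$ and
\[
 H(X\mid U)=H(X_j\mid X_j+\cdots+X_k)=b_{k+1-j}.
\]
The correlation function has size $N^k$. By Lemma~\ref{lem:correlation}(b), for
every $k'\ge2$,
\begin{equation}\label{eq:every-term}
 b_j+b_{k+1-j}-b_k\le\lambda_{k'}+\frac{2k\ell}{k'}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: a better bound for the first terms.}
Let $2j\le k$. Condition on a value of $S_{2j-1}$, and apply
Lemma~\ref{lem:entropy} to the conditional law, with $U=S_{j-1}$, $X=X_j$ and
$s=2d$. By \eqref{eq:strong}, the logarithmic term is at most
$L_k:=\log(C\rho^2k\ell^2)$, where we may assume $C\ge1$. Averaging over the
value of $S_{2j-1}$,
\[
 H(X_j\mid S_{j-1},S_{2j-1})+H(X_j\mid S_j,S_{2j-1})
 \le\Bigl(2-\frac1d\Bigr)b_{2j-1}+L_k .
\]
The second entropy on the left is $b_j$, by exchangeability and
\eqref{eq:markov}. So is the first, because conditioning on
$(S_{j-1},S_{2j-1})$ is the same as conditioning on $S_{2j-1}$ and on the sum
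$X_j+\cdots+X_{2j-1}$, which has $j$ terms. Thus
\[
 b_j\le\Bigl(1-\frac1{2d}\Bigr)b_{2j}+\frac{L_k}2 .
\]
Choose $i\ge1$ with $(1-1/(2d))^i\le\varepsilon$, and put $\theta:=2^{-i}$.
Suppose that $k$ is a multiple of $2^i$. Iterating the last inequality gives
$b_{\theta k}\le\varepsilon\ell+dL_k$. By \eqref{eq:markov},
\begin{equation}\label{eq:first-terms}
 b_j+b_{k+1-j}-b_k\le b_j\le\varepsilon\ell+dL_k\qquad(j\le\theta k).
\end{equation}

\smallskip
\noindent\textbf{Step 4: iteration.}
Fix an integer $R\ge\max\{2,2/(\theta\varepsilon)\}$. In \eqref{eq:average}, use
\eqref{eq:first-terms} for $j\le\theta k$, and \eqref{eq:every-term} with
$k'=Rk$ for the other indices. For every multiple $k$ of $2^i$, we obtain
\[
 \lambda_k\le\theta\,(2\varepsilon\ell+dL_k)+(1-\theta)\lambda_{Rk}.
\]
Choose $J$ with $(1-\theta)^J\le\varepsilon$, and apply this inequality to
$k,Rk,\ldots,R^{J-1}k$. Since $L_k$ increases with $k$ and
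$\lambda_{R^Jk}\le\ell$,
\[
 \lambda_k\le3\varepsilon\ell+dL_{R^Jk},
 \qquad\text{that is,}\qquad
 \kappa_k(A)\le N^{3\varepsilon/2}\bigl(C\rho^2R^Jk\ell^2\bigr)^{d/2}.
\]
The integers $i,R,J$ depend only on $p$ and $\varepsilon$. Take for $k$ the
least multiple of $2^i$ with $k\ge q$. Then
$\kappa_q(A)\le C_{p,q,\varepsilon}\rho^dN^{2\varepsilon}$. Since $\varepsilon$
is arbitrary, the proposition follows.
\end{proof}

\begin{corollary}\label{cor:stationary}
If $f\in\mathcal P_\Lambda$ has at most $N$ nonzero coefficients, then for
every $\varepsilon>0$,
\[
 \av f\le C_{p,\varepsilon}\,\rho^d\,N^\varepsilon\,\|f\|_\infty .
\]
\end{corollary}

\begin{proof}
We may assume that $f\ne0$ and $N\ge3$. By \eqref{eq:trivial},
$\|\widehat f\|_1^{1/q}\|f\|_\infty^{1-1/q}\le N^{1/(2q)}\|f\|_\infty$. Choose
$q\ge2$ with $1/(2q)\le\varepsilon/3$. Apply Theorem~\ref{thm:D} to the
spectrum of $f$, and Proposition~\ref{prop:moments} with $\varepsilon/3$ in
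place of $\varepsilon$.
\end{proof}

\subsection{Localization to the largest coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
We may assume that $\varepsilon\le1$ and $\widehat f^*(j)>0$. Let
$B\subseteq\Lambda$ consist of $j$ characters carrying the largest
coefficients of $f$. Let $c$ be the correlation function of
Lemma~\ref{lem:localization}(a). Then $\|f^c\|_\infty\le\|f\|_\infty$ by
Lemma~\ref{lem:correlation}(a). The spectrum of $f^c$ lies in
$\Lambda\cap\Span B$, which has at most $(C\rho j)^{2d}$ elements by
Lemma~\ref{lem:localization}(b). On $B$, the coefficients of $f^c$ have modulus
at least $\widehat f^*(j)/2$. Apply Corollary~\ref{cor:stationary} to $f^c$,
with $\varepsilon/(2d)$ in place of $\varepsilon$. This gives
\[
 j^{1/p}\widehat f^*(j)\le\rho\,\widehat f^*(j)\av B\le2\rho\av{f^c}
 \le C_{p,\varepsilon}\,\rho^{d+1}(\rho j)^\varepsilon\|f\|_\infty .
\]
Since $\rho\ge1$, we obtain \eqref{eq:A}. If $r>p$, choose
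$\varepsilon<1/p-1/r$ and sum the $r$th powers over $j$.
\end{proof}

\section{Proofs of Theorems B and C}\label{sec:proof-BC}

We first record a quantitative form of one implication in
Rodr\'iguez-Piazza's characterization \cite{RP}.

\begin{lemma}\label{lem:arithmetic}
Let $K\ge1$, and suppose that $|A|\le K\qi(A)^d$ for all finite
$A\subseteq\Lambda\setminus\{0\}$. Then $\rho_p(\Lambda)\le CK^{1/(2d)}$, where
$p=2d/(d+1)$.
\end{lemma}

\begin{proof}
Let $A\subseteq\Lambda\setminus\{0\}$ be finite and nonempty, and put
$n:=\lceil(|A|/(2K))^{1/d}\rceil$. Every subset containing at least half of $A$
contains a quasi-independent set of size $n$. Hence there are disjoint
quasi-independent sets $B_1,\ldots,B_M\subseteq A$ of size $n$ whose union $A'$
satisfies $|A'|=Mn\ge|A|/2$.

For $t>0$, convexity gives $e^{t\Re\gamma}\le\cosh t+(\sinh t)\Re\gamma$. By
quasi-independence,
\[
 \int_G\exp\Bigl(t\sum_{\gamma\in B_i}\Re\gamma\Bigr)\le(\cosh t)^n\le e^{nt^2/2}.
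\]
By H\"older's inequality, the same bound holds for
$\int_G\exp(\frac tM\sum_{\gamma\in A'}\Re\gamma)$. Take $t=1/2$. Markov's
inequality shows that the symmetric set
$O:=\{x:\sum_{\gamma\in A'}\Re\gamma(x)>|A'|/2\}$ has measure at most
$e^{-n/8}$. We can therefore choose, one at a time, at least $e^{n/8}$ points
of $G$ whose pairwise differences lie outside $O$. For two such points $x,y$,
\[
 \E\Bigl(\Re\sum_{\gamma\in A'}g_\gamma\bigl(\gamma(x)-\gamma(y)\bigr)\Bigr)^2
 =|A'|-\sum_{\gamma\in A'}\Re\gamma(x-y)\ge\frac{|A'|}2 .
\]
Sudakov's inequality \cite[Section~3.3]{LT} states that the maximum of $L$
centered jointly Gaussian real variables, at mutual $L^2$-distance at least
$\beta$, has expectation at least $c\beta\sqrt{\log L}$. Together with
\eqref{eq:pd}, it gives
\[
 \av A\ge\av{A'}\ge c\sqrt{|A|\,n}\ge cK^{-1/(2d)}|A|^{1/p}.
\]
Sets containing $0$ are covered by monotonicity and the bound
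$\av{\{0\}}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Take $G=\TT^n$ and $\Gamma=\ZZ^n$. The suprema of a polynomial on $\TT^n$ and
on the polydisc agree. By Theorem~\ref{thm:A}, it is enough to prove that
$\rho_p(\Lambda)\le CT$.

Assume (i). Let $B\subseteq\Lambda$ be finite and nonempty, and let
$g=(g_\alpha)_{\alpha\in B}$. The vector $g/\|g\|_2$ has law $\mu_B$, so
$\|g\|_p\le T\|P_g\|_\infty$ with probability at least $1/2$. Next,
$\Prob\{|g_\alpha|\le1/3\}\le1/9$. By Markov's inequality, with probability at
least $7/9$ at least half of the coordinates exceed $1/3$ in modulus, and then
$\|g\|_p\ge|B|^{1/p}/6$. Both events occur with probability at least $1/4$.
Hence $\av B\ge|B|^{1/p}/(24T)$.

Assume (ii). A finite nonempty set $A\subseteq\Lambda\setminus\{0\}$ contains a
basis of its linear span $V$, and a basis is quasi-independent. Thus
$|A|\le|\Lambda\cap V|\le T^{2d}\qi(A)^d$, and Lemma~\ref{lem:arithmetic}
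applies with $K=T^{2d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $\mathfrak d(\Lambda)<d<\infty$ and $p=2d/(d+1)$. By
Lemma~\ref{lem:arithmetic}, $\rho_p(\Lambda)<\infty$. Theorem~\ref{thm:A} gives
$\mathfrak p(\Lambda)\le p$.

Conversely, let $\Lambda$ be $p$-Sidon with $p<2$. Then
$\rho:=\rho_p(\Lambda)<\infty$ by \eqref{eq:rho-sid}. Let
$A\subseteq\Lambda\setminus\{0\}$ be finite and nonempty, and let
$B\subseteq A$ be quasi-independent of size $j=\qi(A)$. By maximality,
$A\subseteq\Span B$. Lemma~\ref{lem:localization}(b) gives
$|A|\le(C\rho^2j\log(2j))^d$, so $\mathfrak d(\Lambda)\le d=p/(2-p)$. Since
every set is $2$-Sidon, these two implications prove the formula.

Every finite subset of $\Lambda_1\cup\Lambda_2$ has at least half of its
elements in one of the two sets, and $\qi$ is monotone. Therefore
$\mathfrak d(\Lambda_1\cup\Lambda_2)
=\max\{\mathfrak d(\Lambda_1),\mathfrak d(\Lambda_2)\}$, and the assertion about
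unions follows from the formula.
\end{proof}

\section{Two consequences}\label{sec:consequences}

Theorem~\ref{thm:C} reduces the computation of a Sidon exponent to a counting
problem. We illustrate this with multiplicative semigroups of integers; see
\cite{FQQ} for their harmonic analysis.

\begin{corollary}\label{cor:furstenberg}
Let $p_1,\ldots,p_s$ be distinct primes and
$\Lambda:=\{p_1^{k_1}\cdots p_s^{k_s}:k_i\in\NN_0\}\subseteq\ZZ$. Then
$\Lambda$ is $r$-Sidon for every $r>2s/(s+1)$, and for no $r<2s/(s+1)$.
\end{corollary}

\begin{proof}
On a finite set $A\subseteq\Lambda$, some exponent $k_i$ takes at least
$|A|^{1/s}$ values. Integers with distinct $p_i$-adic valuations are
quasi-independent, so $|A|\le\qi(A)^s$. On the other hand, the set $A_n$
defined by $0\le k_i<n$ has $n^s$ elements, all at most $(p_1\cdots p_s)^n$. A
quasi-independent set has distinct subset sums. Hence
$2^{\qi(A_n)}\le1+n^s(p_1\cdots p_s)^n$, and $\qi(A_n)=O(n)$. Thus
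$\mathfrak d(\Lambda)=s$, and Theorem~\ref{thm:C} applies.
\end{proof}

On groups of exponent two, Theorem~\ref{thm:D} compares the covering radius of
a code with the average distance to the code.

\begin{corollary}\label{cor:codes}
Let $N\ge3$ and $k\in\NN$. Let $\mathcal C\subseteq\FF_2^N$ be a linear code
that contains the all-ones word, and whose dual has no nonzero word of weight
at most $2k$. Put $\beta(y):=N/2-\dist(y,\mathcal C)$, with the Hamming
distance. Then
\[
 2^{-N}\sum_{y\in\FF_2^N}\beta(y)
 \le Ck\,N^{1/(4k)}(\log N)^{5/2}\min_{y\in\FF_2^N}\beta(y).
\]
\end{corollary}

\begin{proof}
On $G=\mathcal C$, the characters $\gamma_i(x):=(-1)^{x_i}$ are distinct, and
any $2k$ of them are independent uniform signs. By Khintchine's inequality,
their $\Lambda(2k)$ constant is at most $\sqrt{2k}$. The polynomial
$f_y:=\sum_i(-1)^{y_i}\gamma_i$ satisfies $f_y(x)=N-2\dist(x,y)$. Since
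$\mathcal C$ is closed under complementation, $\|f_y\|_\infty=2\beta(y)$. By
\eqref{eq:signs}, the average of $\beta$ is at most $\av{f_y}$, for every $y$.
Now apply Theorem~\ref{thm:D} with $q=2k$, and use
$\|\widehat{f_y}\|_1\le\sqrt N\,\|f_y\|_\infty$.
\end{proof}

\end{document}
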